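# Proximal Incremental Aggregated Gradient with Forecasts: Optimal Nonconvex Time Complexity under Heterogeneous Delays, Smoothness and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter server minimizes a nonconvex sum. Worker $i$ holds an $L_i$-smooth component and needs $\tau_i$ seconds to return an unbiased gradient with variance at most $\sigma_i^2$. We determine the dimension-free minimax time for reaching an $\varepsilon$-stationary point, up to universal constants, for every profile $(L_i,\tau_i,\sigma_i)$. The parameters are assumed known, communication and server computation are free, and $\varepsilon$ is a constant factor below the trivial accuracy.

The upper bound is attained by a proximal incremental aggregated gradient (PIAG) method whose workers sample a forecast of the trajectory. It allows a nonconvex regularizer. The lower bound holds for all randomized algorithms. The optimal time can be polynomially smaller than the bound that is optimal when only the sum is assumed smooth, even when all $L_i$ are equal and all $\sigma_i$ are equal. Without noise, ordinary PIAG is optimal among deterministic gradient methods, but not among randomized ones.

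## 1 Introduction

We study the composite problem
$$\min_x\ \{F(x)=f(x)+g(x)\},\qquad f=\sum_{i=1}^m f_i. \tag{1.1}$$
Each $\nabla f_i$ is $L_i$-Lipschitz on the whole space, with $L_i>0$, and $g$ is proper, lower semicontinuous and proximable. No convexity is assumed. We write $L=\sum_iL_i$ and suppose that $F(0)-\inf F\le\Delta$.

When the components sit on different machines, PIAG iterates
$$x^{k+1}\in\mathbf{prox}_{\gamma g}(x^k-\gamma v^k),\qquad v^k=\sum_{i=1}^m v_i^k, \tag{1.2}$$
where $v_i^k$ is the last gradient received from machine $i$. Sun, Sun, Li and Liao [1] analyzed a general form of (1.2) with both delays and noise. Their stepsize is set by the largest delay, and their noise must be square summable.

The purpose of such a method is to save time by not waiting for slow machines. This paper determines how much time any method can save, when the noise may persist and the machines differ in speed, smoothness and accuracy.

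### 1.1 The model and the optimal time

We use the fixed computation model of [2]. A call to worker $i$ at a point $x$ returns, $\tau_i>0$ seconds later, a random vector with mean $\nabla f_i(x)$ and variance at most $\sigma_i^2$. Every call uses fresh randomness, and a worker handles one call at a time.

The server knows $g$ and all parameters. It may choose calls by any randomized rule based on the answers received so far. Communication and server computation take no time.

Let $T^*$ be the infimum of all $T$ with the following property. In every dimension, some algorithm returns by time $T$ a point $\hat x$ with
$$\mathbb E\,\mathrm{dist}(0,\partial F(\hat x))^2\le\varepsilon^2$$
on every instance.

The answer involves five quantities. The first three are
$$\tau_{\max}=\max_i\tau_i,\qquad \Sigma=\sum_i\tau_i\sigma_i^2,\qquad B=\Big(\sum_iL_i^2\tau_i^2\Big)^{1/2}.$$
For the fourth, put $\rho_i=\tau_i\sigma_i^2/L_i$ and $\bar L_i=\sum_{j:\rho_j\ge\rho_i}L_j$, and define
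$$N=\Big(\sum_iL_i\,\bar L_i^{1/3}\rho_i^{2/3}\Big)^{3/2}.$$
For the fifth, call $\{i:2^r\le\tau_i<2^{r+1}\}$ the *speed class* $r\in\mathbb Z$, and put $a_r=2^r\sum_{i\in\text{class }r}L_i$.

**Definition 1.** $H$ is the largest number for which there are an integer $J\ge1$ and $4^{J-1}$ disjoint intervals $I$, each consisting of $J$ consecutive integers and each satisfying $\sum_{r\in I}a_r^2\ge H^2$.

If $R$ speed classes are nonempty, then $4^{J-1}\le R$ in this definition. Hence
$$\max_ra_r\le H\le\sqrt{1+\log_4R}\ \max_ra_r. \tag{1.3}$$

**Theorem 1.** There is a universal $c_0>0$ such that, whenever $\varepsilon^2\le c_0L\Delta$,
$$T^*\asymp\ \tau_{\max}+\frac{\Sigma}{\varepsilon^2}+\frac{(H+B)\Delta}{\varepsilon^2}+\frac{N\Delta}{\varepsilon^4}. \tag{1.4}$$
Here $\asymp$ hides only universal constants.

### 1.2 Literature review

*Exact gradients.* Incremental aggregated gradients go back to Blatt, Hero and Gauchman [3], and nonconvex PIAG is analyzed in [1]. The lazy method LAG [4] uses the idea that smoother components can be refreshed less often. Lower bounds for one function were proved by Carmon, Duchi, Hinder and Sidford [5], and in dimension one by Chewi, Bubeck and Salim [6].

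For serial finite sums, importance sampling exploits unequal $L_i$ [7]. Peng, Tang and Jia [8] recently settled the serial complexity under a common individual smoothness constant, and they list noisy oracles as an open direction.

*Noisy gradients.* Arjevani et al. [9] settled the case of one worker. Unequal variances in decentralized optimization are treated in [10].

The closest work is that of Tyurin and Richtárik [2]. They consider an average of $m$ functions whose oracles have variance $\sigma^2$, and assume only that the average is $L$-smooth. They prove that the optimal time is
$$\frac{\tau_{\max}L\Delta}{\varepsilon^2}+\Big(\frac1m\sum_i\tau_i\Big)\frac{\sigma^2L\Delta}{m\varepsilon^4}, \tag{1.5}$$
attained by Malenia SGD. See [11, 12, 13] for later work on this heterogeneous setting. Theorem 1 concerns the smaller class used in the PIAG literature, where each component has its own smoothness bound, so it does not contradict (1.5).

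### 1.3 Relations with existing algorithms

Since $\bar L_i\sqrt{\rho_i}\le\sum_jL_j\sqrt{\rho_j}$, the definitions give
$$H,B\le\sum_iL_i\tau_i\le 2RH,\qquad N\le\Big(\sum_i\sigma_i\sqrt{L_i\tau_i}\Big)^2\le L\Sigma. \tag{1.6}$$

E.1. *SGD.* For $m=1$, (1.4) is the known rate $\tau_1(L\Delta/\varepsilon^2+\sigma_1^2L\Delta/\varepsilon^4)$.

E.2. *Malenia SGD.* Take $L_i=L/m$ and $\sigma_i=\sigma/m$. By (1.6),
$$T^*\lesssim\tau_{\max}+\frac\Sigma{\varepsilon^2}+\Big(\frac1m\sum_i\tau_i\Big)\frac{L\Delta}{\varepsilon^2}+\Big(\frac1m\sum_i\sqrt{\tau_i}\Big)^2\frac{\sigma^2L\Delta}{m\varepsilon^4}.$$
Thus the maximum in (1.5) improves to the arithmetic mean, and the arithmetic mean improves to the power mean of order $1/2$. Suppose one worker has $\tau_i=m^2$, the others have $\tau_i=1$, and $L\Delta/\varepsilon^2\ge m$. Then the gain over (1.5) is a factor of order at least $m$.

E.3. *PIAG without noise.* Ordinary PIAG needs time of order $\tau_{\max}+\sum_iL_i\tau_i\,\Delta/\varepsilon^2$ (Theorem 4). By (1.6), this is within a factor $O(R)$ of optimal. Two examples show that a gap occurs and that both $H$ and $B$ are needed. In both, $\tau_i=2^r$ in class $r$, and $a_r=1$ for $r=1,\dots,R$, with $R\ge2$. Hence $\sum_iL_i\tau_i=R$ and $H\asymp\sqrt{\log R}$.

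- With one worker per class, $B=\sqrt R$.
- With $R$ equal workers per class, $B=1$. The coefficient $H+B$ is then of order $\sqrt{\log R}$, the square root of an iterated logarithm of the speed ratio.

### 1.4 Contribution

**I. A new algorithm.** Forecast PIAG attains (1.4) for every $\varepsilon>0$, including for nonconvex $g$.

**II. A matching lower bound.** For $\varepsilon^2\le c_0L\Delta$ and large dimension, no randomized algorithm does better, even when $g=0$.

**III. The role of randomness.** For exact gradients and the same range of $\varepsilon$, we also determine the optimal deterministic time.

**IV. Proof techniques.** The upper bound places the errors of different workers at nearly orthogonal time scales. The lower bound uses a chain that drags a point along a hidden curve, so that a slow worker cannot know in advance where its gradient will be needed.

| Setting | Optimal time | Method |
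|---|---|---|
| Only the sum is smooth [2] | (1.5) | Malenia SGD |
| Individual $L_i$, no noise, deterministic | $\tau_{\max}+\sum_iL_i\tau_i\Delta/\varepsilon^2$ | PIAG |
| Individual $L_i$ and $\sigma_i$, randomized | (1.4) | Forecast PIAG |

## 2 Preliminaries

The symbol $\partial$ denotes the limiting subdifferential. The letters $c,C$ denote positive universal constants that may change from line to line. Since $F$ is bounded below, $\mathbf{prox}_{\gamma g}$ is nonempty for $\gamma<1/L$, and we fix a measurable selection.

Multiplying all $\tau_i$ by a power of two multiplies every term of (1.4) by that power. For upper bounds we therefore assume $1\le\min_i\tau_i<2$, and the server performs (1.2) at time $k$. Then
$$L=\sum_{r\ge0}2^{-r}a_r\le2H.$$
We set $x^k=0$ for $k\le0$, and write
$$\delta^k=x^{k+1}-x^k,\qquad G_i^k=\nabla f_i(x^k),\qquad G^k=\nabla f(x^k).$$

For a vector sequence $z$, let $\|z\|_K^2=\sum_{k=0}^{K-1}\|z^k\|^2$. Suppose $K=2^n$. A *$u$-cell* is a set of integers $[j2^u,(j+1)2^u)$. For $0\le u\le n$, let $E_u$ replace a sequence by its mean on each $u$-cell, and put $E_{n+1}=0$. The Haar projections
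$$D_u=E_{u-1}-E_u,\qquad 1\le u\le n+1,$$
are mutually orthogonal and sum to the identity.

Let $1\le u\le n$, and suppose $\|z^{k+1}-z^k\|\le b^k$ whenever $k$ and $k+1$ share a $u$-cell. Cauchy–Schwarz on each cell gives
$$\|D_uz\|_K\le\|(I-E_u)z\|_K\le2^u\|b\|_K. \tag{2.1}$$

We also use Young's inequality: convolution with a summable sequence is bounded on every $\ell^p$, $p\ge1$.

## 3 Convergence analysis

### 3.1 Forecast PIAG

**Time scales.** Put
$$w_i=\varepsilon^{-2}\min\{N^{2/3}(\rho_i/\bar L_i)^{1/3},\ \Sigma\}.$$
Let $q_i$ be the least nonnegative integer with $2^{q_i}\ge w_i$, and let
$$r_i=\max\{\lfloor\log_2\tau_i\rfloor+4,\ q_i\}.$$
Worker $i$ reports once every $2^{r_i}$ steps. Its report describes $\nabla f_i$ at a resolution of $2^{q_i}$ steps.

**Forecasts.** For $k$ in the $r$-cell $[j2^r,(j+1)2^r)$, put $s=(j-1)2^r$ and
$$p_r^k=x^s+(k-s)\bar\delta_r^k,\qquad \bar\delta_r^k=2^{-r}(x^s-x^{s-2^r}).$$
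This forecast is available one full cell in advance. The slope $\bar\delta_r$ is constant on $r$-cells, and $\|\bar\delta_r\|_K\le\|\delta\|_K$.

**Jobs.** Fix worker $i$ and write $r=r_i$, $q=q_i$. A *sample* is the average of $\lfloor2^r/(5\tau_i)\rfloor\ge1$ calls at one point. During $r$-cell $j-1$, the worker prepares $v_i^k$ for all $k$ in $r$-cell $j\ge0$. It is the sum of three independently drawn parts.

- **(a) Mean.** Take one sample at $p_r^U$, with $U$ uniform in cell $j$.
- **(b) Detail**, used if $q<r$. Draw $u\in\{q+1,\dots,r\}$ with probability $\pi_u\propto2^{(u-r)/2}+2^{(q-u)/2}$. Draw a uniform $u$-cell inside cell $j$, and a uniform $U$ in its left half. Let $Y$ be half the difference of samples at $p_r^U$ and $p_r^{U+2^{u-1}}$. This part equals $2^{r-u}Y/\pi_u$ on the left half, its negative on the right half, and zero elsewhere.
- **(c) Correction**, used if $j\ge2$. Take a sample at $x^U$ minus a sample at $p_r^U$, with $U$ uniform in cell $j-2$.

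A job needs at most five samples, so it finishes in time. The server runs (1.2) for $K$ steps and returns a uniformly chosen point among $x^1,\dots,x^K$.

Evaluating gradients at predicted iterates has been used in asynchronous training [14]. Part (b) combines multilevel Monte Carlo for parametric integrals [15] with a randomly chosen level [16]. Part (c) is a form of error feedback [17].

### 3.2 Technical lemmas

The first lemma is the usual inexact descent estimate; compare [1].

**Lemma 1.** Let $\Theta\ge L$ and $\gamma=1/(4\Theta)$. Suppose (1.2) satisfies
$$\mathbb E\|v-G\|_K^2\le\Theta^2\,\mathbb E\|\delta\|_K^2+K\varsigma^2<\infty.$$
Then
$$\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{dist}(0,\partial F(x^k))^2\le C\Big(\frac{\Theta\Delta}K+\varsigma^2\Big).$$

A trajectory cannot be hard to predict at all scales at once. The next lemma is a discrete, causal relative of Dorronsoro's inequality [18].

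**Lemma 2.** For $K=2^n$, every trajectory satisfies
$$\sum_{r=0}^n4^{-r}\|x-p_r\|_K^2\le C\|\delta\|_K^2.$$

The quantity $H$ enters through the following inequality.

**Lemma 3.** Let $0\le\theta_{u,r}\le2^{u-r}$ for integers $u\le r$, and let $\sum_{u\le r}\theta_{u,r}^2\le1$. Then
$$\sum_u\Big(\sum_{r\ge u}a_r\theta_{u,r}\Big)^2\le60H^2.$$

**Lemma 4.** There is a universal $C_*\ge2$ with the following property. Put $\Theta=C_*(H+B+N/\varepsilon^2)$ and $\gamma=1/(4\Theta)$. If $K=2^n$ with $n\ge\max_ir_i$, then forecast PIAG satisfies
$$\mathbb E\|v-G\|_K^2\le\Theta^2\,\mathbb E\|\delta\|_K^2+CK\varepsilon^2<\infty.$$

### 3.3 The time bound

**Theorem 2.** For every $\varepsilon>0$ and every $g$ as in (1.1), forecast PIAG, run with accuracy parameter $c\varepsilon$, achieves $\mathbb E\,\mathrm{dist}(0,\partial F(\hat x))^2\le\varepsilon^2$ within $C$ times the right side of (1.4). It suffices that calls to worker $i$ take at most $\tau_i$ seconds.

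## 4 Lower bounds

In this section $g=0$, $\varepsilon^2\le c_0L\Delta$, and $\lambda_i=L_i/L$. Chains of hidden directions come from [5], and hiding a direction behind a biased coin comes from [9]. Our chain advances only when a sufficient share of several groups of workers has supplied its current hint.

### 4.1 The hard instance

**Definition 2.** A *layout* consists of disjoint groups $\mathcal C_u$ of workers, lengths $\ell_u$, and amplitudes $0<b_i\le\ell_u$ for $i\in\mathcal C_u$, such that
$$\sum_u\eta_u^2=4,\qquad\text{where }\eta_u=\sum_{i\in\mathcal C_u}\lambda_ib_i.$$
It may also contain *veils* $r$, with radii $b'_r$ and lengths $\ell'_r$ satisfying $\sum_r(b'_r/\ell'_r)^2\le1$. Each worker has at most one veil, and a worker with veil $r$ has $b_i=b'_r$.

Given a layout, remove from the groups all workers with $b_i<1$. Then remove empty groups and unused veils. This changes the vector $(\eta_u)$ by at most $\sum_i\lambda_i=1$ in norm. From now on, therefore,
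$$1\le\sum_u\eta_u^2\le4,\qquad1\le b_i\le\ell_u,\qquad1\le b'_r\le\ell'_r. \tag{4.1}$$

**Variables and keys.** Fix a chain length $K\ge1$, and let $j$ range over $\{-1,\dots,K\}$. The variable is $X=(x,y,z)$, where
$$x=\big(t,(x_{r,j})_{r,\,j\ge3}\big),\qquad y=(y_{u,j}),\qquad z=(z_1,\dots,z_K).$$
The *clock* $t$ is a scalar. Every other block lies in $\mathbb R^d$ and has a *key*, which is a standard basis vector. Define
$$s_k=\|z_k-e_k\|,\qquad s_{u,j}=\|y_{u,j}/\eta_u-e_{u,j}\|,\qquad s'_{r,j}=\|x_{r,j}/b'_r-e'_{r,j}\|.$$
By convention, $s_0=0$ and $s'_{r,j}=0$ for $j\le2$.

**Cutoffs.** Fix smooth nonincreasing functions $\chi,\psi,P$ on $[0,\infty)$, each constant near zero, such that:

- $\chi=1$ on $[0,\frac18]$ and $\chi=0$ on $[\frac14,\infty)$;
- $\psi\ge1$ on $[0,\frac14]$, $\psi'\le-1$ on $[\frac18,\frac14]$, and $\psi=0$ on $[\frac12,\infty)$;
- $P'\le-1$ on $[\frac18,3]$ and $P=1$ on $[4,\infty)$.

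Fix a smooth $\phi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\phi(\cdot-j)=1$. Put $\bar\phi(s)=\chi(|s|/8)$. Finally, fix a smooth $\zeta$ whose derivative has compact support, with $0\le\zeta'\le1$ and $\zeta(s)=s$ on $[-4,4]$.

**The hidden curve.** Write $[s]_0^1=\min\{1,\max\{0,s\}\}$ and
$$\Gamma(k)=\Big(k,\ \big(b'_r\,[k/\ell'_r-j+3]_0^1\,e'_{r,j}\big)_{r,\,j\ge3}\Big).$$
For each $r$, only one block moves at a time. Hence $\Gamma$ is $\sqrt2$-Lipschitz, and $\Gamma(0)=0$.

**The common part.** With $\chi_k=\chi(s_k)$, define
$$\omega=\Big(x-\sum_{k=1}^K\chi_k\big(\Gamma(k)-\Gamma(k-1)\big),\ \ \sum_{k=1}^K\chi_k(1-\chi_k)\Big),$$
$$Z=\sum_u\eta_u^2\sum_j\phi(t/\ell_u-j)\,\chi(s_{u,j}),$$
$$\Phi=\chi(\|\omega\|)\,\big(1-\chi(Z)\big)\sum_{k=1}^K\chi(|t-k+1|)\,P(s_k).$$
Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and set
$$F_0=\sum_{k=1}^K\Big[\tfrac12\mathrm{dist}(z_k,\mathbb B)^2-M_1\psi(s_k)P(s_{k-1})\Big]+M_2\sqrt{1+\|\omega\|^2}+\tfrac12\|y\|^2-\kappa\Phi.$$

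**The private parts.** If worker $i$ has veil $r$, put $V_i=\sum_j\phi(t/\ell'_r-j)\chi(s'_{r,j})$. Otherwise put $V_i=1$. For $i\in\mathcal C_u$, let
$$h_i=b_i^2\,V_i\sum_j\bar\phi(t/\ell_u-j)\,\zeta\big(\langle e_{u,j},y_{u,j}\rangle/b_i\big).$$
For the other workers let $h_i=0$. Finally, set
$$\tilde f_i=\lambda_i(F_0-h_i),\qquad h=\sum_i\lambda_ih_i,\qquad\tilde F=F_0-h.$$

The mechanism is as follows. When $z_1,\dots,z_k$ sit at their keys, the square-root term pulls $x$ to $\Gamma(k)$. There the private parts pull the current $y$-blocks to their keys. This makes $Z$ large, and $\Phi$ then pulls $z_{k+1}$ to its key.

### 4.2 Technical lemmas

**Lemma 5.** There are universal positive constants $M_1,M_2,\kappa,\varepsilon_0,C_1$ such that:

1. $\nabla\tilde f_i$ is $C_1\lambda_i$-Lipschitz, and $\|\nabla h_i\|\le C_1b_i$ for workers in the groups;
2. $\tilde F(0)-\inf\tilde F\le C_1K$;
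3. $\|\nabla\tilde F(X)\|\le\varepsilon_0$ implies $s_K<1/8$.

Put $\alpha=2\varepsilon/\varepsilon_0$ and
$$K=\Big\lfloor\frac{L\Delta}{C_1^2\alpha^2}\Big\rfloor,\qquad f_i(X)=\frac{C_1\alpha^2}{L}\,\tilde f_i\Big(\frac{LX}{C_1\alpha}\Big).$$
For small $c_0$ we have $K\ge1$ and $K\asymp L\Delta/\varepsilon^2$. The functions $f_i$ have the required smoothness and gap.

At the rescaled point, worker $i$ answers
$$\alpha\lambda_i\big(\nabla F_0-\xi\,\nabla h_i/p_i\big),\qquad\xi\sim\mathrm{Bernoulli}(p_i),\qquad p_i=\min\{1,(C_1\alpha\lambda_ib_i/\sigma_i)^2\}. \tag{4.2}$$
We take $p_i=1$ if $\sigma_i=0$ or $h_i=0$. This oracle is unbiased and has variance at most $\sigma_i^2$.

**Lemma 6.** Every layout gives
$$T^*\ge cK\Big/\max_u\Big(\ell_u\sum_{i\in\mathcal C_u}\frac{p_i}{\tau_i}\Big). \tag{4.3}$$
Suppose in addition that, for some $\upsilon>0$, every $i\in\mathcal C_u$ has a veil $r$ with $\ell_u\le\ell'_r\le\upsilon\tau_i$. Then
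$$T^*\ge K/(10\upsilon). \tag{4.4}$$

### 4.3 The lower bound

**Theorem 3.** If $\varepsilon^2\le c_0L\Delta$, then $T^*$ is at least $c$ times the right side of (1.4). This holds even for instances with $g=0$.

Theorems 2 and 3 together prove Theorem 1.

## 5 Deterministic methods

Recall that the oracle returns gradients only.

**Theorem 4.** Let all $\sigma_i=0$ and $\varepsilon^2\le c_0L\Delta$. The minimax time among deterministic algorithms is of order
$$\tau_{\max}+\frac{\Delta}{\varepsilon^2}\sum_iL_i\tau_i,$$
and ordinary PIAG attains it. The lower bound holds in dimension one with $g=0$.

The lower bound adapts the periodic resisting oracle of [6] to several components.

## 6 Conclusion

We have determined the optimal dimension-free time for nonconvex optimization on a parameter server with known, fixed and unequal worker parameters. Without noise, PIAG is optimal among deterministic gradient methods, and it loses at most the number of speed classes against randomized ones. Forecast PIAG removes this loss and is also optimal with noise. Unknown parameters, time-varying speeds and communication costs are not covered.

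---

# Supplementary materials

### Proof of Lemma 1

Compare $x^{k+1}$ with $x^k$ in the proximal subproblem and use the smoothness of $f$. This gives
$$F(x^{k+1})-F(x^k)\le\langle G^k-v^k,\delta^k\rangle+\Big(\frac L2-\frac1{2\gamma}\Big)\|\delta^k\|^2\le2\gamma\|v^k-G^k\|^2-\frac{\|\delta^k\|^2}{4\gamma}. \tag{S.1}$$
Put $X=\gamma^{-2}\mathbb E\|\delta\|_K^2$ and $Y=\mathbb E\|v-G\|_K^2$. Summing (S.1) gives $X\le4\Delta/\gamma+8Y$. The hypothesis reads $Y\le X/16+K\varsigma^2$. Hence
$$X\le32\Theta\Delta+16K\varsigma^2,\qquad Y\le2\Theta\Delta+2K\varsigma^2.$$
The vector $\nabla f(x^{k+1})-v^k-\delta^k/\gamma$ belongs to $\partial F(x^{k+1})$. Its norm is at most $\|v^k-G^k\|+2\|\delta^k\|/\gamma$. Squaring and summing proves the claim. ∎

### Proof of Lemma 2

With $s$ as in the definition of the forecast,
$$x^k-p_r^k=\sum_{l=s}^{k-1}(\delta^l-\bar\delta_r^k).$$
Thus $T_r\delta=2^{-r}(x-p_r)$ defines a linear operator. We bound it on a sequence $z$ in the range of $D_u$, extended by zero to negative indices.

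If $u\le r$, then $z$ sums to zero on every $u$-cell. The slope vanishes, and only the $u$-cell containing $k$ contributes to the sum. Cauchy–Schwarz gives $\|T_rz\|_K\le2^{u-r}\|z\|_K$.

If $u>r$, then $z$ is constant on $(u-1)$-cells. Within each such cell, $T_rz$ vanishes outside the first two $r$-cells. On those, its norm is at most four times the largest norm of $z$ on this $(u-1)$-cell and the two preceding ones. Hence $\|T_rz\|_K^2\le C2^{r-u}\|z\|_K^2$.

Combining the two cases,
$$\|T_r\delta\|_K\le C\sum_u2^{-|u-r|/2}\|D_u\delta\|_K.$$
Young's inequality and $\sum_u\|D_u\delta\|_K^2=\|\delta\|_K^2$ finish the proof. ∎

### Proof of Lemma 3

Put $\mu_u=\sum_r\theta_{u,r}^2$ and $A(u,J)=\sum_{r=u}^{u+J-1}a_r^2$. When $\mu_u>0$, choose $J_u\ge1$ with $4^{-J_u}<\mu_u\le4^{1-J_u}$.

Use Cauchy–Schwarz for $r<u+J_u$. For larger $r$, use $a_r\le H$ and $\theta_{u,r}\le2^{u-r}$. This gives
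$$\sum_{r\ge u}a_r\theta_{u,r}\le\sqrt{\mu_uA(u,J_u)}+2H\sqrt{\mu_u}. \tag{S.2}$$

Fix $J$ and put $J'=\lceil J/2\rceil$. By Definition 1, each residue class modulo $J'$ contains fewer than $4^{J'-1}$ integers $u$ with $A(u,J')>H^2$. Also,
$$A(u,J)\le A(u,J')+A(u+J',J').$$
Therefore $A(u,J)\le2H^2$ for all but at most $2J'4^{J'-1}\le J2^J$ values of $u$. The exceptional values satisfy $A(u,J)\le JH^2$. It follows that
$$\sum_u\mu_uA(u,J_u)\le2H^2+H^2\sum_{J\ge1}J^22^J4^{1-J}=26H^2.$$
Squaring and summing (S.2) gives the bound $52H^2+8H^2$. ∎

### Proof of Lemma 4

We have $\Theta\ge2H\ge L$, so (S.1) holds. Summing it shows that
$$\|\delta^k\|^2\le4\gamma\Delta+8\gamma^2\sum_{l\le k}\|v^l-G^l\|^2.$$
By induction, all iterates and reports have finite second moments.

**Step 1: the choice of scales.** Put
$$Q^2=\sum_{u\ge1}4^u\Big(\sum_{i:q_i\ge u}L_i\Big)^2.$$
If $q_i\ge1$, then $2^{q_i}<2w_i$. Charging each pair of workers to a member with the smaller $\rho$, we get
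$$Q^2\le C\sum_{i,j}L_iL_j\min\{w_i,w_j\}^2\le C\sum_iL_i\bar L_iw_i^2\le CN^2/\varepsilon^4. \tag{S.3}$$
The definitions of $w_i$ and $r_i$ also give
$$\sum_i\frac{\tau_i\sigma_i^2}{2^{q_i}}\le\sum_{i:\sigma_i>0}\frac{L_i\rho_i}{w_i}\le2\varepsilon^2,\qquad\sum_i4^{r_i}L_i^2\le256B^2+Q^2. \tag{S.4}$$

**Step 2: the random error.** Define
$$\hat G_i^k=\nabla f_i(p_{r_i}^k),\qquad\beta_i=G_i-\hat G_i.$$
Let $S_r$ delay a sequence by $2^{r+1}$ steps, padding with zeros. Given the input of a job, its parts (a), (b) and (c) have means
$$E_{r_i}\hat G_i,\qquad(E_{q_i}-E_{r_i})\hat G_i,\qquad S_{r_i}E_{r_i}\beta_i.$$
Call their sum $\bar v_i$.

Write $r=r_i$ and $q=q_i$. One sample has variance at most $\bar\sigma^2=10\tau_i\sigma_i^2/2^r$. At step $k$, part (a) has conditional variance at most $4^rL_i^2\|\bar\delta_r^k\|^2+\bar\sigma^2$.

The normalizing sum for $\pi$ is less than 6. So the conditional second moment of part (b) is at most
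$$\sum_{u=q+1}^r\frac{2^{r-u}}{\pi_u}\big(4^uL_i^2\|\bar\delta_r^k\|^2+\bar\sigma^2\big)\le C\big(4^rL_i^2\|\bar\delta_r^k\|^2+2^{r-q}\bar\sigma^2\big).$$
Here we used $\pi_u\ge2^{(u-r)/2}/6$ for the first summand and $\pi_u\ge2^{(q-u)/2}/6$ for the second.

The conditional variances of part (c), summed over $k$, are at most $L_i^2\|x-p_r\|_K^2+2K\bar\sigma^2$. With Lemma 2, we obtain
$$\mathbb E\|v_i-\bar v_i\|_K^2\le C\big(4^{r_i}L_i^2\,\mathbb E\|\delta\|_K^2+K\tau_i\sigma_i^2/2^{q_i}\big).$$

Order all jobs by starting time, and attach to each job all of its own randomness. The input of a job depends only on earlier jobs. For fixed $k$, the vectors $v_i^k-\bar v_i^k$ are thus distinct martingale differences, so they are orthogonal in $L^2$. By (S.4),
$$\mathbb E\Big\|\sum_i(v_i-\bar v_i)\Big\|_K^2\le C(B^2+Q^2)\,\mathbb E\|\delta\|_K^2+CK\varepsilon^2. \tag{S.5}$$

The remaining estimates hold for every trajectory. They use the identity
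$$G_i-\bar v_i=(I-E_{q_i})\hat G_i+(I-E_{r_i})\beta_i+(I-S_{r_i})E_{r_i}\beta_i. \tag{S.6}$$

**Step 3: the resolution error.** For $u\le r_i$, (2.1) gives
$$\|D_u\hat G_i\|_K\le2^uL_i\|\delta\|_K,\qquad\|D_u\beta_i\|_K\le2^{u+1}L_i\|\delta\|_K. \tag{S.7}$$
By orthogonality,
$$\Big\|\sum_i(I-E_{q_i})\hat G_i\Big\|_K^2=\sum_{u\ge1}\Big\|\sum_{i:q_i\ge u}D_u\hat G_i\Big\|_K^2\le Q^2\|\delta\|_K^2.$$

**Step 4: workers with $r_i=q_i$.** The last two terms of (S.6) sum to $\beta_i-S_{r_i}E_{r_i}\beta_i$. Their total over these workers has norm at most
$$2\sum_{r\ge1}\Big(\sum_{i:q_i=r}L_i\Big)\|x-p_r\|_K\le CQ\|\delta\|_K,$$
by Cauchy–Schwarz and Lemma 2.

**Step 5: the other workers.** Let $\beta_{(r)}$ be the sum of the $\beta_i$ with $q_i<r_i=r$. These workers lie in speed class $r-4$, so their constants $L_i$ sum to at most $16\cdot2^{-r}a_{r-4}$. Therefore
$$\|\beta_{(r)}\|_K\le16a_{r-4}2^{-r}\|x-p_r\|_K,\qquad\|D_u\beta_{(r)}\|_K\le32a_{r-4}2^{u-r}\|\delta\|_K\quad(u\le r). \tag{S.8}$$
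By (S.8) and Lemma 2, for a sufficiently large universal $C$ we can write
$$\|D_u\beta_{(r)}\|_K=C\|\delta\|_K\,a_{r-4}\,\theta_{u-4,r-4}\qquad(u\le r),$$
where $\theta$ satisfies the hypotheses of Lemma 3. Hence
$$\Big\|\sum_r(I-E_r)\beta_{(r)}\Big\|_K^2=\sum_u\Big\|\sum_{r\ge u}D_u\beta_{(r)}\Big\|_K^2\le CH^2\|\delta\|_K^2.$$

Next put $z_r=(I-S_r)E_r\beta_{(r)}$. This sequence is constant on $r$-cells, so $D_uz_r=0$ for $u\le r$.

For $u>r$, the sum of $z_r$ over a $(u-1)$-cell telescopes. Its mean on that cell is $2^{r-u+1}$ times a signed sum of at most four $r$-cell means of $\beta_{(r)}$. Each of those means is used by at most four cells. Consequently,
$$\|D_uz_r\|_K\le\|E_{u-1}z_r\|_K\le C2^{(r-u)/2}\|\beta_{(r)}\|_K.$$
Young's inequality, (S.8) and Lemma 2 now give
$$\Big\|\sum_rz_r\Big\|_K^2\le C\sum_r\|\beta_{(r)}\|_K^2\le CH^2\|\delta\|_K^2.$$

Steps 3–5 show that $\|G-\sum_i\bar v_i\|_K\le C(H+Q)\|\delta\|_K$. None of the constants depends on $\gamma$. Together with (S.3) and (S.5), this proves the lemma for a sufficiently large $C_*$. ∎

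### Proof of Theorem 2

Take $\Theta$ and $\gamma$ from Lemma 4. Let $K$ be the least power of two that is at least both $\max_i2^{r_i}$ and $\Theta\Delta/\varepsilon^2$. Lemmas 1 and 4 give
$$\mathbb E\,\mathrm{dist}(0,\partial F(\hat x))^2\le C\varepsilon^2.$$
The first jobs start at most $K$ seconds before step zero, so the total time is at most $2K$. Moreover,
$$\max_i2^{r_i}\le\max\{16\tau_{\max},\ 2\Sigma/\varepsilon^2\}.$$
Replacing $\varepsilon$ by $c\varepsilon$ completes the proof. Answers that arrive early are held until they are needed. ∎

### Proof of Lemma 5

**Smoothness.** Each of $\chi,\psi,P$, composed with a Euclidean norm, has value, gradient and Hessian bounded independently of the dimension. The sum $\sum_k\psi(s_k)P(s_{k-1})$ has a block tridiagonal Hessian with bounded blocks. The sum of the distance terms has a 1-Lipschitz gradient.

Let $\nu=\sum_k\chi_k(1-\chi_k)$ be the last coordinate of $\omega$. A nonnegative function with an $M$-Lipschitz gradient has squared gradient norm at most $2M$ times its value. Applying this to $\chi_k$ and to $1-\chi_k$ gives
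$$\|\nabla\chi_k\|^2\le C\chi_k(1-\chi_k).$$
Different $\chi_k$ depend on different blocks. Hence, for every direction $a$,
$$\|D\omega[a]\|^2\le C(1+\nu)\|a\|^2,\qquad\|D^2\omega[a,a]\|\le C\|a\|^2.$$
The function $\sqrt{1+\|\cdot\|^2}$ has gradient norm at most 1, and its Hessian at $\omega$ has norm at most $(1+\nu^2)^{-1/2}$. So $\sqrt{1+\|\omega\|^2}$ has a bounded Hessian in $X$. Its partial gradient in any single block $z_k$ is also bounded.

On the support of $\chi(\|\omega\|)$ we have $\nu\le1/4$. This factor therefore has bounded first and second derivatives.

By (4.1), the quantities $Z$, $\partial_tZ$ and $\partial_t^2Z$ are bounded by $C\sum_u\eta_u^2$. The vectors $\nabla_yZ$ and $\partial_t\nabla_yZ$ have norm at most $C(\sum_u\eta_u^2)^{1/2}$. The matrix $\nabla_y^2Z$ is block diagonal with bounded blocks. Locally, at most one summand of $\Phi$ is nonzero. Thus $\Phi$ and its first two derivatives are universally bounded.

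Locally, $h_i/b_i^2$ is a sum of boundedly many products of bounded smooth factors. Each factor varies on a length scale of at least $b_i$. Hence $\|\nabla h_i\|\le Cb_i$ and $\|\nabla^2h_i\|\le C$. This proves part 1, once $M_1,M_2,\kappa$ are fixed below.

**Gap.** For each $u$, at most four indices $j$ have $\bar\phi(t/\ell_u-j)\ne0$. Therefore
$$\|\nabla_yh\|\le\Big(4\sum_u\eta_u^2\Big)^{1/2}\le4,\qquad h(x,0)=0. \tag{S.9}$$
It follows that $\frac12\|y\|^2-h\ge-8$, and so $\tilde F\ge-CK$. Also $\tilde F(0)\le M_2$. This proves part 2.

**Stationary points.** Choose $\kappa\le1/32$ so that $\kappa\|\nabla\Phi\|\le1/32$ everywhere, and put $\varepsilon_0=\kappa/2$. Then choose $M_2$ sufficiently large, and finally $M_1$ sufficiently large in terms of $M_2$. Suppose $\|\nabla\tilde F(X)\|\le\varepsilon_0$.

*(i) The blocks at their keys form an initial segment.* For $s_k>0$, let $\partial_k$ be the derivative in block $z_k$ along $(z_k-e_k)/s_k$. The terms containing $M_1$ contribute nonnegatively to $\partial_k\tilde F$. The distance term contributes at least $\mathrm{dist}(z_k,\mathbb B)^2/s_k$, which is at least $1/3$ when $s_k\ge3$.

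If $s_k\in[\frac18,\frac14]$, then $\partial_k\tilde F\ge M_1-CM_2-1>1$, which is impossible. Hence every $\chi_k$ is locally constant and equals 0 or 1. So $\omega$ is locally independent of $z$, and every term of $\tilde F$ contributes nonnegatively to $\partial_k\tilde F$. In particular, $s_k\le3$ for all $k$.

If $s_{k+1}<1/8$ and $s_k>1/4$, then $\partial_k\tilde F\ge M_1$, which is again impossible. Thus there is an $n$ such that $s_k<1/8$ exactly for $k\le n$. We have $\omega=(x-\Gamma(n),0)$. Suppose, for a contradiction, that $n<K$.

*(ii) The point $x$ is near the curve.* The $y$-gradient of $\tilde F$ and (S.9) give $\|y\|\le5$. Since $\nabla_xh(x,0)=0$ and $h$ has a bounded Hessian, $\|\nabla_xh\|\le C$. The $x$-gradient then gives
$$M_2\|\omega\|/\sqrt{1+\|\omega\|^2}\le C,$$
with $C$ independent of $M_1$ and $M_2$. For large $M_2$, this forces $\|x-\Gamma(n)\|\le1/8$.

*(iii) All $V_i$ equal one.* We have $|t-n|\le1/8$. So each partition of unity in $V_i$ and $Z$ sums to one over $j\in\{-1,\dots,K\}$. If $j\ge3$ and $\phi(t/\ell'_r-j)>0$, then $n/\ell'_r>j-2$. Block $(r,j)$ of $\Gamma(n)$ therefore equals $b'_re'_{r,j}$, and $s'_{r,j}\le1/8$. Hence $V_i=1$ for all $i$.

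*(iv) $Z$ is large.* Suppose $\phi(t/\ell_u-j)>0$, so that $\bar\phi(t/\ell_u-j)=1$. The gradient of $\frac12\|y\|^2-h$ in block $(u,j)$ is
$$y_{u,j}-\vartheta\eta_ue_{u,j}\quad\text{for some }\vartheta\in[0,1].$$
Since $\eta_u\le2b_i$, we have $\vartheta=1$ whenever $\|y_{u,j}\|\le2\eta_u$. Hence this gradient has norm at least $\eta_u/8$ whenever $s_{u,j}>1/8$. Consequently,
$$\sum_u\eta_u^2-Z\le64(\varepsilon_0+1/32)^2\le1/4,$$
and $Z\ge3/4$.

The coefficient of $P(s_{n+1})$ in $\Phi$ now equals one. Since $1/4<s_{n+1}\le3$, we get $\partial_{n+1}\tilde F\ge\kappa>\varepsilon_0$. This contradiction shows that $n=K$. ∎

### Proof of Lemma 6

Fix an algorithm and a deadline $T$. Draw all keys independently and uniformly. We describe points in the rescaled coordinates.

**A censored run.** Initially no key is *released*. To answer a call, first set $\chi(s)$ and $\psi(s)$ identically to zero for the distance $s$ of every key that was unreleased when the call was issued. Then evaluate (4.2). On delivery, the answer releases keys by the following rules, in which $V_i$, $\omega$ and $Z$ denote the censored values.

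- **(R1)** If $i\in\mathcal C_u$, $\xi=1$ and $V_i>0$, release every $e_{u,j}$ with $|t/\ell_u-j|<2$.
- **(R2)** If $\|\omega\|<1/4$, $Z>1/8$ and $|t-k+1|<1/4$, release $e_k$ and every $e'_{r,j}$ with $j<k/\ell'_r+3$.

The released keys $e_k$ always form an initial segment. Indeed, suppose exactly $e_1,\dots,e_n$ had been released when a call was issued. Then $\|\omega\|<1/4$ forces $t<n+1/4$, so (R2) has $k\le n+1$. Rule (R2) also releases every key that occurs in $\Gamma(k)$.

A censored answer depends only on keys released earlier or by that answer. To see this, note that other keys can enter only through $P(s_k)$ in $\Phi$ or through $\zeta$ in $h_i$. If the relevant rule does not apply, that term is multiplied by $\xi=0$, or by a smooth nonnegative factor that vanishes at the point. The gradient of such a factor vanishes there too.

Whether a rule applies depends only on keys already released. We may therefore draw each key at the moment of its release. In particular, a key that is unreleased when a point is chosen is conditionally uniform.

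A vector in $\mathbb R^d$ is within distance $1/2$ of at most one standard basis vector. The numbers of keys and of calls are bounded independently of $d$. So, for large $d$, the following holds with probability at least $3/4$: at every call and at the output, every unreleased key has $s>1/2$. On this event, the censored and true runs coincide, by induction over the deliveries.

Now suppose that in the censored run
$$\Pr(e_K\text{ is released by time }T)\le1/4. \tag{S.10}$$
Then, with probability at least $1/2$, the true output has $s_K>1/2$. By Lemma 5, its gradient norm exceeds $\alpha\varepsilon_0=2\varepsilon$. For some fixed choice of keys, the expected squared gradient norm is therefore at least $2\varepsilon^2$. Hence $T^*\ge T$ whenever (S.10) holds for all algorithms.

**Proof of (4.3).** Let $n_u$ count the answers with $\xi=1$ that $\mathcal C_u$ delivers by time $T$. Worker $i$ delivers at most $T/\tau_i$ answers, so
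$$\mathbb En_u\le T\sum_{i\in\mathcal C_u}p_i/\tau_i.$$
Say that group $u$ *covers* $k$ if some released $e_{u,j}$ satisfies $|j\ell_u-k+1|<2\ell_u$. Group $u$ releases at most $4n_u$ such keys, and each covers at most $5\ell_u$ values of $k$.

If $e_K$ is released, then (R2) has applied for every $k\le K$. So for each $k$, the weights $\eta_u^2$ of the groups covering $k$ sum to more than $1/8$. Summing over $k$ gives
$$K/8\le20\sum_u\eta_u^2\ell_un_u.$$
By Markov's inequality and (4.1), this has probability at most
$$\frac{640T}K\max_u\Big(\ell_u\sum_{i\in\mathcal C_u}\frac{p_i}{\tau_i}\Big).$$
Choosing $T$ to make this equal to $1/4$ proves (4.3).

**Proof of (4.4).** Let $n(s)$ be the number of keys $e_k$ released by time $s$. Suppose $k=n(s)\ge1$. The call that released $e_k$ had $Z>0$. So some key $e_{u,j}$ had already been released, with
$$k<(j+1)\ell_u+5/4.$$
That key came from a call to some $i\in\mathcal C_u$, issued no later than $s-\tau_i$. Its clock $t$ satisfied $j\ell_u<t+2\ell_u$.

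Let $r$ be the veil of worker $i$. Since the censored $V_i$ was positive, there is an index $j'$ with
$$t<(j'+1)\ell'_r,\qquad j'<n(s-\tau_i)/\ell'_r+3.$$
Combining these inequalities with $1\le\ell_u\le\ell'_r\le\upsilon\tau_i$ gives
$$n(s)\le n(s-\tau_i)+4\ell'_r+3\ell_u+5/4\le n(s-\tau_i)+9\upsilon\tau_i.$$
Iterating yields $n(s)\le9\upsilon s$. Hence $e_K$ is never released by time $K/(10\upsilon)$, and (S.10) holds. ∎

### Proof of Theorem 3

It suffices to bound $T^*$ below by a constant multiple of each term separately.

**The term $B$.** Use singleton groups, no veils, and $b_i=\ell_i=2L\tau_i/B$. Then $\sum_i\eta_i^2=4$. Since $p_i\le1$, (4.3) gives
$$T^*\ge cKB/L\ge cB\Delta/\varepsilon^2.$$

**The term $N$.** Assume $N>0$. Use the nonempty groups $\mathcal C_u=\{i:2^u\le\rho_i<2^{u+1}\}$ and no veils. Put
$$\Lambda_u=\sum_{i\in\mathcal C_u}L_i,\qquad\hat N^{2/3}=\sum_u(2^{u/2}\Lambda_u)^{4/3}.$$
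Young's inequality in $\ell^{4/3}$ gives
$$N^{2/3}\le2\sum_u\Big(2^{u/2}\sum_{u'\ge u}\Lambda_{u'}\Big)^{4/3}\le C\hat N^{2/3}.$$
For $i\in\mathcal C_u$, take
$$b_i=\ell_u=2L\big(2^u/(\Lambda_u\hat N)\big)^{1/3}.$$
Then $\sum_u\eta_u^2=4$. By (4.2),
$$\ell_u\sum_{i\in\mathcal C_u}\frac{p_i}{\tau_i}\le\frac{C\varepsilon^2\ell_u^3}{L^2}\sum_{i\in\mathcal C_u}\frac{L_i}{\rho_i}\le\frac{C\varepsilon^2L}{\hat N}.$$
So (4.3) gives $T^*\ge cN\Delta/\varepsilon^4$.

**The term $H$.** Take the $n=4^{J-1}$ intervals $I_u$ of Definition 1, and put $A_u=\sum_{r\in I_u}a_r^2\ge H^2$. Let $\mathcal C_u$ be the union of the speed classes in $I_u$. Give the workers of each nonempty class $r\in I_u$ a common veil $r$. With $\upsilon=2L/H$, set
$$\ell_u=\upsilon2^{\min I_u},\qquad\ell'_r=\upsilon2^r,\qquad b'_r=\ell'_r\,\frac{a_rH}{A_u\sqrt n}.$$
Then
$$\eta_u=\frac2{\sqrt n},\qquad\sum_r\Big(\frac{b'_r}{\ell'_r}\Big)^2=\sum_u\frac{H^2}{nA_u}\le1,\qquad b'_r\le2^{1-J}\ell'_r\le\ell_u.$$
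So this is a layout. It also satisfies $\ell_u\le\ell'_r\le\upsilon\tau_i$ for $i$ in class $r\in I_u$. By (4.4),
$$T^*\ge KH/(20L)\ge cH\Delta/\varepsilon^2.$$

**The terms $\tau_{\max}$ and $\Sigma$.** In dimension one, let
$$f_i(x)=\tfrac12L_ix^2+\theta c_ix,$$
where $\theta$ is a uniform random sign, $c_i\ge0$, and $\sum_ic_i=2\varepsilon$. The gap is $2\varepsilon^2/L\le\Delta$. Any output independent of $\theta$ has mean squared gradient at least $4\varepsilon^2$.

Putting all of $\sum_ic_i$ on a slowest worker, with exact oracles, proves $T^*\ge\tau_{\max}$.

If $\Sigma>0$, take $c_i=2\varepsilon\tau_i\sigma_i^2/\Sigma$. A worker with $c_i>0$ answers
$$L_ix+\theta c_i\xi/p_i,\qquad\xi\sim\mathrm{Bernoulli}(p_i),\qquad p_i=\min\{1,c_i^2/\sigma_i^2\}.$$
The other workers answer exactly. By time $T$, the expected number of delivered answers with $\xi=1$ is at most $4\varepsilon^2T/\Sigma$. For $T=\Sigma/(8\varepsilon^2)$, there is none with probability at least $1/2$. This event, and the output on it, are independent of $\theta$. The mean squared gradient is therefore at least $2\varepsilon^2$, so $T^*\ge\Sigma/(8\varepsilon^2)$. ∎

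### Proof of Theorem 4

**Upper bound.** First collect all gradients at zero, which takes $\tau_{\max}$ seconds. Then let worker $i$ read the current iterate every $\lceil\tau_i\rceil$ steps. Its delay is at most $2\lceil\tau_i\rceil\le4\tau_i$. By Young's inequality,
$$\|v-G\|_K\le4\sum_iL_i\tau_i\,\|\delta\|_K.$$
Apply Lemma 1 with $\Theta=4\sum_iL_i\tau_i$ and $\varsigma=0$.

The output can be chosen deterministically. The computable number
$$\frac{2\|\delta^k\|}{\gamma}+\sum_iL_i\sum_{l=k-2\lceil\tau_i\rceil}^{k-1}\|\delta^l\|$$
bounds $\mathrm{dist}(0,\partial F(x^{k+1}))$. By the proof of Lemma 1, its squares sum to at most $C\Theta\Delta$. Return the iterate that minimizes it, with $K=\lceil C\Theta\Delta/\varepsilon^2\rceil$.

**Lower bound.** By the last part of the proof of Theorem 3, we may assume $T\ge\tau_{\max}$. Run a deterministic algorithm in dimension one, answering $-2\varepsilon L_i/L$ to every call to worker $i$.

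Put $\ell=\Delta/(2\varepsilon)$. Let $Z_i$ consist of the output and the points answered by worker $i$, extended with period $\ell$. Each period contains at most $2T/\tau_i$ points of $Z_i$. Hence
$$\int_0^\ell\mathrm{dist}(t,Z_i)\,dt\ge\frac{\ell^2\tau_i}{8T}.$$
For $\vartheta\in[0,1]$, define
$$f_i'(t)=-2\varepsilon L_i/L+\vartheta L_i\,\mathrm{dist}(t,Z_i).$$
These derivatives are $L_i$-Lipschitz and agree with all the answers.

If $T\le\Delta\sum_iL_i\tau_i/(32\varepsilon^2)$, then some $\vartheta\in[0,1]$ gives $\int_0^\ell f'=0$. For this choice, $f$ is periodic and $f'\ge-2\varepsilon$. So $f(0)-\inf f\le2\varepsilon\ell=\Delta$. At the output, $|f'|=2\varepsilon$, so the algorithm fails. ∎
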